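\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\head}[1]{\medskip\noindent{\bf\underline{#1}.}\ }

\begin{document}

\begin{center}
{\bf\Large Lack of controllability to zero of the heat equation with memory: the size of the exceptional set of times}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract}
We consider the Coleman--Gurtin heat equation in a bounded $C^2$ region, with a memory kernel $M\in H^1_{\rm loc}$. The control acts on an open part of the boundary or in a subregion which is not dense. Halanay and Pandolfi proved that controllability to zero fails at every time at which the resolvent kernel of $M$ is nonzero. We impose no condition on the resolvent kernel and determine how large the set $\N$ of the times of controllability to zero can be. This set is nowhere dense if and only if $0\in\supp M$. It has Hausdorff dimension zero if $M(0)\neq0$, or if $0\in\supp M$ and $M$ is monotone near $0$. If such a kernel is also $C^\infty$, then $\N$ is finite in every bounded interval. Examples show that the three conclusions are sharp. In particular, every set of times which is finite in bounded intervals equals $\N$ for some $C^\infty$ kernel with $M(0)=1$, and every finite set of times is contained in $\N$ for some positive, decreasing and convex kernel.

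\head{Keywords}
Heat equation with memory, controllability to zero, exceptional times, convolution powers, Hausdorff dimension

\section{Introduction}

We ask at which times the temperature of a body with thermal memory can be driven to zero. The model is the Coleman--Gurtin equation \cite{CG}
\begin{equation}\label{eq}
\theta'=\Delta\theta+\int_0^tM(t-s)\Delta\theta(s)\,ds+\chi_\omega u
\end{equation}
in a bounded connected open set $\Omega\subset\mathbb R^d$, $d\ge1$, with $C^2$ boundary. The initial and boundary conditions are
\begin{equation}\label{data}
\theta(0)=\xi\in L^2(\Omega),\qquad \theta=f\ \text{ on }\Gamma,\qquad\theta=0\ \text{ on }\partial\Omega\setminus\Gamma .
\end{equation}
Throughout the paper $M$ is real and belongs to $H^1_{\rm loc}([0,\infty))$, so that every kernel in $C^1([0,\infty))$ is allowed. We are always in one of two cases.
\begin{itemize}
\item \emph{Distributed control:} $f=0$ and $u\in L^2(0,T;L^2(\omega))$, where $\omega\subset\Omega$ is open, nonempty and not dense in $\Omega$.
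\item \emph{Boundary control:} $u=0$ and $f\in L^2(0,T;L^2(\Gamma))$, where $\Gamma\subset\partial\Omega$ is nonempty and relatively open.
\end{itemize}
The definition of the solutions is recalled in Section~\ref{s:sol}.

\head{Definition}
A control is \emph{admissible} if the corresponding solution is continuous, with values in $L^2(\Omega)$, on some interval $(T-\ep,T]$. We denote by $\N$ the set of the times $T>0$ at which the system is \emph{controllable to zero}, which means that for each $\xi\in L^2(\Omega)$ some admissible control gives $\theta(T)=0$.

\medskip
The solution is not required to stay at zero after the time $T$. So $T\in\N$ does not imply that the later times belong to $\N$.

Let $R$ be the resolvent kernel of $M$, defined by
\[
R(t)=M(t)-\int_0^tM(t-s)R(s)\,ds .
\]
The negative result of Halanay and Pandolfi \cite[Theorem~3]{HP} is the inclusion
\begin{equation}\label{HP}
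\N\subset\{T>0:\ R(T)=0\}.
\end{equation}
The set on the right can be very large. It contains a half line even for certain positive, decreasing and convex kernels (see Section~\ref{s:convex}). We shall see that $\N$ is nevertheless small, under assumptions which concern only the regularity of $M$ and its behaviour at the origin. Put
\[
\gamma=\inf\supp M
\]
and consider the condition
\begin{equation}\tag{H}
M(0)\ne0,\quad\text{or else}\quad \gamma=0\ \text{ and $M$ is monotone on some $[0,t_0]$, $t_0>0$.}
\end{equation}
It holds, for instance, for every smooth kernel whose Taylor series at $0$ is not zero, and also for $e^{-1/t}$. Our main result is the following.

\begin{thm}\label{main}
Let $M\in H^1_{\rm loc}([0,\infty))$, $M\not\equiv0$. For distributed as well as for boundary controls we have:
\begin{enumerate}
\item $\N$ contains $(0,\gamma]$, and the closure of $\N$ contains no interval of length greater than $\gamma$. In particular, $\N$ is nowhere dense if and only if $\gamma=0$.
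\item If {\rm(H)} holds, then $\N$ has Hausdorff dimension zero.
\item If {\rm(H)} holds and $M\in C^\infty([0,\infty))$, then every bounded interval contains only finitely many points of $\N$.
\end{enumerate}
\end{thm}

The second theorem shows that ``nowhere dense'' cannot be replaced by ``of measure zero'', that ``of dimension zero'' cannot be replaced by ``countable'', and that item~3 is a complete description of the sets $\N$ which occur for smooth kernels satisfying (H).

\begin{thm}\label{sharp}
Let $n\ge1$ be an integer and let $0<\ep<1$. There exist kernels with the following properties, which hold for all $\Omega$, $\omega$ and $\Gamma$ as above.
\begin{enumerate}
\item Given $T_0>0$, there is a kernel $M\ge0$ of class $C^n$, with $\gamma=0$, such that $(0,T_0)\setminus\N$ has measure at most $\ep$.
\item There is a kernel of class $C^n$, with $M(0)=1$, such that $\N$ contains a nonempty perfect set.
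\item If $\mathcal S\subset(0,\infty)$ has finitely many points in every bounded interval, there is a $C^\infty$ kernel with $M(0)=1$ such that $\N=\mathcal S$. The zeros of $R$ are the points of $\mathcal S$, and they are simple.
\item If $\mathcal S\subset(0,\infty)$ is finite, there are $b>0$ and a $C^\infty$ kernel such that $\mathcal S\subset\N$ and
\begin{equation}\label{close}
\left|(-1)^iM^{(i)}(t)-b^{i+1}e^{-bt}\right|\le\ep\, b^{i+1}e^{-bt},\qquad t\ge0,\quad 0\le i\le n .
\end{equation}
\end{enumerate}
\end{thm}

For $n\ge2$ the kernel in item~4 is positive, decreasing, convex and integrable. So these usual physical assumptions do not exclude the exceptional times. For the kernel $be^{-bt}$ itself we have $R=be^{-2bt}$, and $\N$ is empty.

\head{Remark}
The equation in \cite{HP} contains an additional term $a\theta$. The substitution $\theta\mapsto e^{-at}\theta$ removes it and replaces $M$ by $e^{-at}M$. This does not change $\gamma$, $M(0)$ or the regularity of the kernel. Hence Theorem~\ref{main} holds for every $a$, provided that the monotonicity in (H) is required of $e^{-at}M$.

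\subsection{Earlier results and the goals of this paper}

Ivanov and Pandolfi \cite{IP} proved that heat equations with memory cannot in general be controlled to rest. That even hitting the target zero can be impossible was shown by Guerrero and Imanuvilov \cite{GI} for $M\equiv1$, and by Halanay and Pandolfi \cite{HP0} for another special kernel. The inclusion (\ref{HP}) is from \cite{HP1,HP}, and the elementary positive statement for $T<\gamma$ is noted in \cite{HP1}. Remark~12 of the arXiv version of \cite{HP1} suggests that a zero of finite order of $R$ could be used in place of a time with $R(T)\neq0$. Item~3 of Theorem~\ref{sharp} shows that this is not always so.

Later results go in two directions. The first relies on analyticity. Pandolfi \cite{P} excludes controllability to zero on an open set of times when the Laplace transform of the kernel extends suitably to a sector wider than a half plane. His class contains weakly singular kernels, which we do not treat. Wang, Zhang and Zuazua \cite{WZZ1,WZZ2} study the equation in which the memory acts on $\theta$ instead of $\Delta\theta$. They expand the flow in negative powers of the laplacian and prove that, for a nonzero analytic kernel, the coefficients never vanish all at the same time. In \cite[Remark~1.5]{WZZ1} they ask what happens for less regular kernels.

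The second direction relies on conditions at the final time. Souza and Vanlaere \cite{SV} obtain a hierarchy of such conditions, each of which prevents controllability to zero. They allow smooth kernels which depend on $x$ and act on $\theta$, and they indicate an extension to memory in the laplacian. For memory terms of order zero there are also positive results, under strong vanishing conditions on the kernel \cite{TG,AFS}.

\emph{Our first goal} is to prove lack of controllability for (\ref{eq}) with neither analyticity nor a condition at the final time. We compare the necessary conditions at different times, and we show that many times of controllability would force certain convolution powers to have common zeros.

\emph{Our second goal} is to construct the exceptional times. For equation (\ref{eq}), item~3 of the two theorems also answers the analogue of the question in \cite{WZZ1}: for smooth kernels satisfying (H), the proofs show that the coefficients can vanish simultaneously, but only at isolated times.

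As in \cite{HP}, we use the controllability theory of the memoryless equation only through known results. The approximate controllability proved in \cite{HP} is not discussed here.

\section{The solutions and their representation}\label{s:sol}

Functions of time are extended by zero for $t<0$. We write $*$ for the convolution, $\delta$ for the Dirac mass at $0$ and $\one$ for the Heaviside function, and we put $g^{*0}=\delta$. The letters $C$ and $c$ denote positive constants which may change from line to line.

The definition of $R$ can be written as (see \cite[Ch.~2]{GLS})
\begin{equation}\label{res}
(\delta+M)*(\delta-R)=\delta,\qquad\text{that is,}\qquad M=\sum_{k\ge1}R^{*k}.
\end{equation}
The map $M\mapsto R$ is a bijection of each of the classes $H^1_{\rm loc}$, $C^n$ and $C^\infty$ on $[0,\infty)$. It preserves the value at $0$ and the number $\gamma$. We put
\[
m=M(0),\qquad L=R'\in L^2_{\rm loc},\qquad \Lambda=m\delta+L,\qquad\text{so that}\quad R=\one*\Lambda .
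\]

Let $A$ be the Dirichlet laplacian in $L^2(\Omega)$, and let $Df$ be the harmonic function with boundary value $\chi_\Gamma f$. Convolution of (\ref{eq}) with $\delta-R$ gives formally
$\theta'=\Delta\theta+\Lambda*\theta-R\xi+\chi_\omega(u-R*u)$. Following \cite{HP1,HP}, the solution of (\ref{eq})--(\ref{data}) is the unique $\theta\in L^2(0,T;L^2(\Omega))$ such that
\begin{equation}\label{mild}
\begin{split}
\theta(t)=e^{tA}\xi&+\int_0^te^{(t-s)A}\big[\Lambda*\theta-R\xi+\chi_\omega(u-R*u)\big](s)\,ds\\
&-A\int_0^te^{(t-s)A}Df(s)\,ds .
\end{split}
\end{equation}
Only the last term can be discontinuous in $L^2(\Omega)$, and it is continuous in $({\rm dom}\,A)'$. Since $\|Ae^{tA}D\|\le Ct^{-7/8}$ (see \cite[Ch.~3]{LT}), it is continuous in $L^2(\Omega)$ if $f\in L^\infty(0,T;L^2(\Gamma))$. Hence all distributed controls and all bounded boundary controls are admissible.

To treat both cases together we put $U=L^2(\omega)$, $g=u-R*u$ in the first case and $U=L^2(\Gamma)$, $g=f$ in the second. Thus $g$ is an arbitrary element of $L^2(0,T;U)$. We denote by $w^g$ the solution of the \emph{memoryless} heat equation with control $g$ and zero initial condition.

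\subsection{Projection on the eigenfunctions}

Let $\{\varphi_n\}$ be an orthonormal basis of $L^2(\Omega)$ with $A\varphi_n=-\la_n\varphi_n$. For real $\la$ let $e_\la(t)=e^{-\la t}$, so that $e_\la^{*(k+1)}(t)=t^ke^{-\la t}/k!$. By (\ref{mild}), the Fourier coefficients of $\theta$ satisfy
\[
\theta_n=e_{\la_n}*\big(\Lambda*\theta_n+(\delta-R)\xi_n+g_n\big),
\]
where $g_n(t)$ is $\int_\omega g(t)\varphi_n$ or $-\int_\Gamma g(t)\,\partial_\nu\varphi_n$. Therefore
\begin{equation}\label{modes}
\theta_n=z_{\la_n}\xi_n+E_{\la_n}*g_n,\qquad z_\la=E_\la-R*E_\la ,
\end{equation}
where $E_\la$ solves $E'=(m-\la)E+L*E$, $E(0)=1$.

Our arguments are based on the functions
\begin{equation}\label{Q}
r_k=\one*\Lambda^{*k},\qquad Q(t,s)=\sum_{k\ge1}\frac{s^k}{k!}\,r_k(t),\qquad
I(T,\la)=\int_0^TQ(T-s,s)e^{-\la s}\,ds .
\end{equation}
We have $r_0=\one$, $r_1=R$ and $|r_k(t)|\le(|m|+\|L\|_{L^1(0,t)})^k$. Hence $Q$ and all its derivatives in $s$ are continuous on $[0,\infty)\times\mathbb R$, and $\partial_s^kQ(t,0)=r_k(t)$ for $k\ge1$. The function $Q(t-s,s)$ plays the role of the flow kernel of \cite{WZZ1}. Formally, $1+Q(t-s,s)$ is a propagation function in the sense of \cite{Pr}.

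The first item of the next lemma is the reduction to the memoryless equation found in \cite{HP}.

\begin{lem}\label{rep}
Fix $T>0$ and put $S\xi=\sum_n z_{\la_n}(T)\xi_n\varphi_n$.
\begin{enumerate}
\item We have $\theta(T)=S\xi+w^{Vg}(T)$ in $({\rm dom}\,A)'$, where $V$ is an isomorphism both of $L^2(0,T;U)$ and of $L^\infty(0,T;U)$.
\item There is a finite real measure $\mu$ on $[0,T]$ such that $z_\la(T)=\int e^{-\la s}d\mu(s)$ for all $\la$. In particular $S\xi=\int e^{sA}\xi\,d\mu(s)$.
\item $z_\la(T)=e^{-\la T}-\la I(T,\la)$.
\end{enumerate}
\end{lem}

\begin{proof}
Iteration gives $E_\la=\sum_{k\ge0}L^{*k}*e_{\la-m}^{*(k+1)}$, that is,
\[
E_\la(t)=e^{(m-\la)t}+\int_0^tJ(t,s)e^{-\la s}ds,\qquad J(t,s)=e^{ms}\sum_{k\ge1}\frac{s^k}{k!}L^{*k}(t-s).
\]
For $0\le s\le t\le T$ we have $|J(t,s)|\le J_0(t-s)$ with $J_0\in L^1(0,T)$. Item~2 follows from (\ref{modes}) and Fubini's theorem. In the same way
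$(E_{\la_n}*g_n)(T)=(e_{\la_n}*(Vg)_n)(T)$, where
\[
(Vg)(t)=e^{m(T-t)}g(t)+\int_0^tJ(T-\tau,T-t)g(\tau)\,d\tau .
\]
If we use the weight $e^{-\sigma t}$ in $L^2$ or in $L^\infty$, the integral operator has norm at most $\int_0^Te^{-\sigma t}J_0(t)\,dt$. This tends to $0$ as $\sigma\to\infty$, so $V$ is invertible and item~1 is proved.

Finally, $z_\la=e_\la*(\Lambda*z_\la+\delta-R)$ and $R=\Lambda*\one$. So $y=\one-z_\la$ solves $y=\la\, e_\la*\one+e_\la*\Lambda*y$. Hence $y=\la\sum_{k\ge0}r_k*e_\la^{*(k+1)}$, which is item~3.
\end{proof}

\section{Controllability to zero at a given time}

We need two known properties of the memoryless equation. Details are in the appendix.

\begin{lem}\label{analytic}
Let $B$ be a ball and let $B'$ be the concentric ball of half the radius. Let $s>0$ and let $w\in L^2((0,s)\times B)\cap C([0,s];\mathcal D'(B))$ solve $w'=\Delta w$, $w(0)=0$. Then $w(s)$ is smooth in $B'$ and
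\[
\sup_{B'}|\partial_{x_1}^kw(s)|\le C^{k+1}k!\,\|w\|_{L^2((0,s)\times B)},\qquad k\ge0,
\]
where $C$ depends only on $B$.
\end{lem}

\begin{lem}\label{cost}
Let $\mathcal U=L^2(0,T;U)$ for distributed controls and $\mathcal U=L^\infty(0,T;U)$ for boundary controls. There is $K>0$ such that for every $\tau\in(0,T]$ and $\eta\in L^2(\Omega)$ we can find $g\in\mathcal U$ with $w^g(T)=e^{\tau A}\eta$ and $\|g\|_{\mathcal U}\le e^{K/\tau}\|\eta\|$.
\end{lem}

These lemmas reduce our problem to the study of $I(T,\la)$. It is important for Section~\ref{s:lack} that the necessary condition below concerns all large real $\la$, and not only the eigenvalues.

\begin{thm}\label{crit}
Let $T>0$ and consider the estimate
\begin{equation}\label{decay}
I(T,\la)=O\big(e^{-c\sqrt\la}\big),\qquad\la\to+\infty .
\end{equation}
\begin{enumerate}
\item If $T\in\N$, then {\rm(\ref{decay})} holds for some $c>0$.
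\item If {\rm(\ref{decay})} holds for every $c>0$, then $T\in\N$.
\end{enumerate}
\end{thm}

\begin{proof}
By item~3 of Lemma~\ref{rep} we may replace $I(T,\la)$ by $z_\la(T)$ in both statements.

Let $T\in\N$. Then the range of $S$ is contained in the range of $g\mapsto w^g(T)$. By the closed graph theorem, for each $\xi$ there is $g$ such that $S\xi=w^g(T)$ and $\|g\|_{L^2(0,T;U)}\le C\|\xi\|$. This extends to complex data, and we apply it to $\xi(x)=e^{i\sqrt\la\,x_1}$. The function
\[
y(s)=e^{-\la s}\xi-e^{sA}\xi
\]
solves the heat equation in $\Omega$, vanishes at $s=0$ and satisfies $\|y(s)\|\le2|\Omega|^{1/2}$. By item~2 of Lemma~\ref{rep},
\[
z_\la(T)\,e^{i\sqrt\la\,x_1}=w^g(T)+\int y(s)\,d\mu(s).
\]
Take a ball $B\subset\Omega$, disjoint from $\omega$ in the distributed case. Lemma~\ref{analytic} applies to $w^g$ and to $y$, with bounds which do not depend on $\la$. We obtain $|z_\la(T)|\la^{k/2}\le C^{k+1}k!$ for all $k$. Dividing by $(2C)^kk!$ and summing, we get $|z_\la(T)|\,e^{\sqrt\la/(2C)}\le2C$.

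Item~2 expresses the reachability of targets with rapidly decreasing Fourier coefficients, which goes back to \cite{FR}. For $j\geq1$ let $\eta_j$ be the part of the Fourier series of $-S\xi$ with $j-1<\sqrt{\la_n}\le j$. Then $\eta_j=e^{(T/j)A}\tilde\eta_j$ with $\|\tilde\eta_j\|\le e^{Tj}\|\eta_j\|$. Lemma~\ref{cost} gives a control $g_j$ with $w^{g_j}(T)=\eta_j$ and $\|g_j\|_{\mathcal U}\le e^{(K/T+T)j}\|\eta_j\|$. By assumption $\|\eta_j\|=O(e^{-cj})$ for every $c$, so $\sum g_j$ converges in $\mathcal U$. The control $g=V^{-1}\sum g_j\in\mathcal U$ is admissible and gives $\theta(T)=0$.
\end{proof}

\section{Lack of controllability to zero: the proof of Theorem~\ref{main}}\label{s:lack}

We first study the set
\[
Z=\{t>0:\ r_k(t)=0\ \text{ for every }k\ge1\}.
\]
Then we show that $\N$ can be large only where $Z$ is.

\subsection{The common zeros of the functions $r_k$}

\begin{lem}\label{empty}
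If {\rm(H)} holds, then $Z$ is empty.
\end{lem}

\begin{proof}
Suppose that $T\in Z$. Since $L=\Lambda-m\delta$, the binomial formula gives $(\one*L^{*k})(T)=(-m)^k$. On the other hand, for every $\sigma>0$,
\[
|(\one*L^{*k})(T)|\le e^{\sigma T}\Big(\int_0^Te^{-\sigma t}|L(t)|\,dt\Big)^k .
\]
We take $k$-th roots, let $k\to\infty$ and then let $\sigma\to\infty$. This gives $m=0$.

So we are in the second case of (H), and
\begin{equation}\label{rkM}
r_k=\one*(M')^{*k}*(\delta-R)^{*k}.
\end{equation}
Choose $\varsigma=\pm1$ such that $p=\varsigma M'\chi_{(0,t_0)}\ge0$, and put $\tilde p=\varsigma M'-p$. Let
\[
P_k(t)=(\one*p^{*k})(t)=\int_{t_1+\dots+t_k\le t}p(t_1)\cdots p(t_k)\,dt_1\cdots dt_k .
\]
These functions are nondecreasing. Since $\gamma=0$ and $p\in L^2$, we have $0<P_1(t)\le C\sqrt t$ for $t>0$. We shall prove that $\varsigma^kr_k(T)/P_k(T)\to1$ along a sequence of indices, which contradicts $T\in Z$.

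For $k\ge2$ we have
\begin{equation}\label{two}
P_k(t+h)\ge P_1(h)P_{k-1}(t)\quad(h>0),\qquad P_k(t)\le2P_1(2T/k)P_{k-1}(t)\quad(t\le T).
\end{equation}
The first inequality is clear, and it shows that $P_k(t)>0$ for $t>0$. For the second, note that at each point of the domain of integration at least $k/2$ coordinates do not exceed $2T/k$. So $\frac k2P_k(t)$ is at most the sum over $i$ of the integrals restricted to $t_i\le2T/k$, and each of these is at most $P_1(2T/k)P_{k-1}(t)$.

There are infinitely many $k=64^i$ such that $P_1(128T/k)\ge4P_1(2T/k)$. Otherwise we would have $P_1(2T\,64^{-i})\ge c\,4^{-i}$, whereas this quantity is $O(8^{-i})$. From now on $k$ tends to infinity through these values. By (\ref{two}), $P_k(t+128T/k)\ge2P_k(t)$ for $t\le T$. Hence, with $c=(\log2)/(128T)$,
\begin{equation}\label{steep}
P_k(t-s)\le2e^{-cks}P_k(t),\qquad t\le T,\quad s\ge0 .
\end{equation}

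Now $\varsigma^k\,\one*(M')^{*k}=\sum_j\binom kj\tilde p^{*j}*P_{k-j}$. The function $\tilde p^{*j}$ vanishes on $(0,jt_0)$, so only the terms with $j\le T/t_0$ matter on $[0,T]$. For these terms, if $j\ge1$, (\ref{two}) and (\ref{steep}) give
\[
|(\tilde p^{*j}*P_{k-j})(t)|\le CP_{k-j}(t-jt_0)\le CP_k(t-jt_0/2)\le Ce^{-ckt_0/2}P_k(t),
\]
with constants independent of $k$. Since $\binom kj\le k^{T/t_0}$, we conclude that
\[
\varsigma^k\big(\one*(M')^{*k}\big)(t)=(1+o(1))P_k(t)\qquad\text{uniformly on }[0,T].
\]
Finally write $(\delta-R)^{*k}=\delta+v_k$. From $|R(t)|\le C\sqrt t$ on $[0,T]$ we get
\[
\int_0^T|v_k(s)|e^{-cks}ds\le(1+Ck^{-3/2})^k-1\to0 .
\]
By (\ref{rkM}) and (\ref{steep}), $\varsigma^kr_k(T)=(1+o(1))P_k(T)$, as claimed.
\end{proof}

Without (H) the set $Z$ need not be empty, but we can bound the length of its intervals.

\begin{lem}\label{gap}
If $0<\alpha<\beta<\infty$ and $(\alpha,\beta)\subset Z$, then $\beta-\alpha\le\gamma$.
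\end{lem}

\begin{proof}
By Lemma~\ref{empty} we have $m=0$. So $\inf\supp L=\gamma$, and all the powers $L^{*k}=r_k'$, $k\geq1$, vanish a.e.\ on $(\alpha,\beta)$. Titchmarsh's theorem \cite{Ti} states that the infima of the supports add under convolution. Hence $k\gamma\in\supp L^{*k}$, and $k\gamma\notin(\alpha,\beta)$ for every $k\ge1$. This proves the lemma if $\gamma>0$.

We must show that $\gamma=0$ is impossible. Assume $\gamma=0$ and put $F=L\chi_{(0,\alpha)}$. Then $F=L$ on $(0,\beta)$, so all the powers $F^{*k}$ vanish on $(\alpha,\beta)$. Let $\hat F$ be the Laplace transform of $F$, and for $\sigma>0$ let
\[
\Theta(\sigma)=\max_{{\rm Re}\,p=\sigma}|\hat F(p)|,\qquad\|v\|_\sigma=\|e^{-\sigma t}v\|_{L^2(0,\infty)} .
\]
The maximum exists by the Riemann--Lebesgue lemma. Plancherel's theorem gives $\|F*v\|_\sigma\le\Theta(\sigma)\|v\|_\sigma$. We take $v=\one$ and obtain the left inequality in
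\[
\sqrt{2\sigma}\,e^{-\ep\sigma}\|\one*F\|_{L^2(0,\ep)}\le\Theta(\sigma)\le C\sigma^{-1/2},\qquad\ep>0 .
\]
The right one follows from the Schwarz inequality. Since $\gamma=0$, the norm on the left is positive for every $\ep$. Hence $1/\Theta(\sigma)=e^{o(\sigma)}$ as $\sigma\to\infty$.

Fix $\kappa\in(1,\beta/\alpha)$. There are arbitrarily large $\sigma$ such that $\Theta(\kappa\sigma)\le\kappa^{-1/4}\Theta(\sigma)$, because otherwise $\Theta(\kappa^j)\ge c\kappa^{-j/4}$, which contradicts the upper bound. For such a $\sigma$ choose $p$ with ${\rm Re}\,p=\sigma$ and $|\hat F(p)|=\Theta(\sigma)$, and put $G=F/\hat F(p)$. Then
\[
\|G^{*k}\|_{\kappa\sigma}\le\kappa^{-(k-1)/4}\|F\|_{L^2}/\Theta(\sigma).
\]
So the function $v=\chi_{(0,\alpha)}\sum_{k\ge1}G^{*k}$ satisfies $\|v\|_{L^1}\le Ce^{\kappa\alpha\sigma}/\Theta(\sigma)$. It coincides with $\sum_{k\geq1} G^{*k}$ on the whole of $(0,\beta)$, and so $v=G+G*v$ on this interval. Both $G$ and $v$ vanish for $t>\beta$. Consequently
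\[
G+G*v-v=\chi_{(\beta,\infty)}\,(G*v).
\]
We evaluate the Laplace transforms at $p$. Since $\hat G(p)=1$, the left side gives $1$. Therefore
\[
1\le e^{-\beta\sigma}\|G\|_{L^1}\|v\|_{L^1}\le Ce^{-(\beta-\kappa\alpha)\sigma}\,\Theta(\sigma)^{-2},
\]
which is false for large $\sigma$.
\end{proof}

\subsection{Intervals in the closure of $\N$}

If $0<T\le\gamma$, then $I(T,\la)=0$ and $T\in\N$ by Theorem~\ref{crit}.

Suppose now that $\N$ is dense in $(\alpha,\beta)$, where $0<\alpha<\beta<\infty$. We prove by induction that every $r_k$, $k\geq1$, vanishes there. Assume this for $r_1,\dots,r_{k-1}$ and let $T\in(\alpha,\beta)$. Then
$Q(T-s,s)=s^k\big(r_k(T)/k!+o(1)\big)$ as $s\to0$, and so
\[
\lim_{\la\to\infty}\la^{k+1}I(T,\la)=r_k(T).
\]
By Theorem~\ref{crit}, $r_k$ vanishes on $\N\cap(\alpha,\beta)$, hence on $(\alpha,\beta)$ by continuity. Thus $(\alpha,\beta)\subset Z$, and Lemma~\ref{gap} proves item~1 of Theorem~\ref{main}.

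For $k=1$ the limit is valid at every $T>0$, and we recover (\ref{HP}).

\subsection{The Hausdorff dimension of $\N$}

By Theorem~\ref{crit}, $\N$ is contained in the union of the compact sets
\[
\mathcal E_j=\big\{T\in[1/j,j]:\ |I(T,\la)|\le je^{-\sqrt\la/j}\ \text{ for all }\la\ge1\big\},\qquad j=1,2,\dots
\]
We fix $j$ and prove that $\mathcal E_j$ has dimension zero when (H) holds. The kernel is not regular enough for a Taylor expansion in $T$. Instead we localize the integral which defines $I$, by the polynomial approximation method of Karamata and Freud (see \cite{Ko}). Fix $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$ and $\int\phi=1$.

\begin{lem}\label{tauber}
For every integer $N\ge1$ there is $C$ such that
\[
\Big|\frac1h\int_0^TQ(T-s,s)\,\phi\Big(\frac sh-b\Big)ds\Big|\le Ch^N,\qquad T\in\mathcal E_j,\quad 0\le b\le1,\quad0<h\le1 .
\]
\end{lem}

\begin{proof}
The functions $y\mapsto y^{-1}\phi(-\log y-b)$ vanish for $y<e^{-2}$ and form a bounded set in $C^{4N}([0,1])$. By Jackson's theorem each of them is within $Cn^{-4N}$, on $[0,1]$, of a polynomial $\sum_{l=1}^nc_ly^{l-1}$. These polynomials are uniformly bounded on $[0,1]$. By Bernstein's growth estimate they are bounded by $C^n$ on the unit disk, and so $\sum|c_l|\le C^n$. With $y=e^{-x}$ we get
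\[
\Big|\phi(x-b)-\sum_{l=1}^nc_le^{-lx}\Big|\le Cn^{-4N}e^{-x},\qquad x\ge0 .
\]
Since $Q$ is bounded on $[0,j]^2$, the quantity to be estimated is at most
\[
h^{-1}\sum_{l=1}^n|c_l|\,|I(T,l/h)|+Cn^{-4N}\le C^nh^{-1}e^{-1/(j\sqrt h)}+Cn^{-4N}.
\]
It remains to choose $n=\lceil h^{-1/4}\rceil$.
\end{proof}

Let $T^*\in\mathcal E_j$. By Lemma~\ref{empty} there is $k\ge1$ with $r_k(T^*)\ne0$. Choose $h_0<\min\{1,T^*/2\}$ so small that $\partial_s^kQ(t,s)$ has constant sign and modulus at least $c>0$ for $|t-T^*|\le2h_0$, $|s|\le2h_0$. Put $\mathcal E'=\mathcal E_j\cap[T^*-h_0,T^*+h_0]$.

We claim that there is $h_1\in(0,h_0]$ such that, for $0<h\le h_1$, the set $\mathcal E'$ does not contain points $T_0<\dots<T_k$ with
\[
T_k-T_0\le h,\qquad T_{i+1}-T_i\ge h^2 .
\]
Given such points, consider the smooth real function
\[
\Phi(\sigma)=\frac1h\int_{T_0-h}^{T_0}Q(t,\sigma-t)\,\phi\Big(\frac{T_0-t}h\Big)dt .
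\]
Lemma~\ref{tauber}, with $T=T_i$ and $b=(T_i-T_0)/h$, gives $|\Phi(T_i)|\le Ch^{2k+1}$. Hence the divided difference
\[
\sum_{i=0}^k\frac{\Phi(T_i)}{\prod_{l\ne i}(T_i-T_l)}
\]
has modulus at most $Ch$. But it equals $\Phi^{(k)}(\sigma)/k!$ for some $\sigma\in[T_0,T_k]$, and $|\Phi^{(k)}(\sigma)|\ge c$ by the choice of $h_0$. This is impossible for small $h$, and the claim is proved.

Now consider the part of $\mathcal E'$ which lies in a closed interval of length $h\le h_1$. Let $T_0$ be its first point, let $T_1$ be its first point in $[T_0+h^2,\infty)$, and so on. By the claim the process stops before $T_k$. So this part is covered by $k$ closed intervals of length $h^2$. By iteration, $\mathcal E'$ is covered by $Ck^n$ intervals of length $h_1^{2^n}$, for every $n$. Since $k^nh_1^{\alpha2^n}\to0$ for every $\alpha>0$, the dimension of $\mathcal E'$ is zero. Finitely many sets $\mathcal E'$ cover $\mathcal E_j$, and item~2 of Theorem~\ref{main} follows.

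\subsection{Smooth kernels}

If $M\in C^\infty([0,\infty))$, then every $r_k$ is smooth on $[0,\infty)$. As $s\to0$, the function $Q(T-s,s)$ has the asymptotic expansion $\sum_{n\ge1}q_n(T)s^n/n!$, where
\begin{equation}\label{qn}
q_n=\sum_{k=1}^n(-1)^{n-k}\binom nk r_k^{(n-k)};\qquad\text{in particular}\quad q_1=R,\quad q_2=r_2-2R' .
\end{equation}
Hence $I(T,\la)\sim\sum q_n(T)\la^{-n-1}$. The $q_n$ are the analogues of the coefficients in \cite{WZZ1}. By Theorem~\ref{crit}, all of them vanish on $\N$.

Suppose that $T^*>0$ is an accumulation point of $\N$. Then every $q_n$ has a zero of infinite order at $T^*$. The difference $q_n-r_n$ is a linear combination of derivatives of $r_1,\dots,r_{n-1}$. By induction every $r_n$, $n\geq1$, has a zero of infinite order at $T^*$. This contradicts Lemma~\ref{empty}.

The origin is not an accumulation point either, because under (H) the function $R$ has no zero in some interval $(0,\ep)$. This is clear if $m\ne0$. If $m=0$, then $|M|$ is positive and nondecreasing on $(0,t_0]$, and there we have $|R(t)-M(t)|\le|M(t)|\int_0^t|R|$. The proof of Theorem~\ref{main} is complete.

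\section{Exceptional times: the proof of Theorem~\ref{sharp}}

In each case we construct $R$ and define $M$ by (\ref{res}). Controllability will follow from item~2 of Theorem~\ref{crit}, whose assumption does not involve $\Omega$, $\omega$ or $\Gamma$. We fix a function $\zeta\in C_c^\infty(-1,1)$ which equals $1$ on $[-1/2,1/2]$.

\subsection{A set of almost full measure}

We take $R=\sum_{i\ge1}\rho_i$, where
\[
\rho_i(t)=c_i\big[(t-a_i)(a_i+h_i-t)\big]_+^{n+1},\qquad c_i>0,\quad0<h_i<a_i<1/i .
\]
Let $R_i$ be the partial sums, with $R_0=0$, and let $r_{k,i}$ and $Q_i$ be the corresponding functions (\ref{Q}). Each $R_i$ is piecewise polynomial and vanishes near $0$. So on $(-\infty,T_0)$ the functions $r_{k,i}$ are piecewise polynomial, and only finitely many of them are nonzero. Put
\[
X_i=\{0\}\cup\bigcup_{k\ge1}\big(\supp r_{k,i}\cap[0,T_0)\big).
\]
We choose the parameters inductively, together with numbers $0<\tau_i\le\tau_{i-1}/2$ and finite unions of compact intervals $K_i\supset K_{i-1}$, in such a way that
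\begin{equation}\label{ind}
X_i+[-\tau_i,\tau_i]\subset K_i,\qquad|K_i|<\ep,\qquad\|\rho_i\|_{C^n}\le2^{-i}e^{-1/\tau_i^2}.
\end{equation}

We start with $\tau_0=\ep/3$ and $K_0=[-\tau_0,\tau_0]$. Suppose that step $i-1$ is done. Let $B$ be the finite set of the break points in $[0,T_0)$ of the functions $r_{l,i-1}$, $l\ge0$, and let $p$ be a bound for their degrees. For $k\ge1$ we have
\[
r_{k,i}=\sum_{j=0}^k\binom kj\,r_{k-j,i-1}^{(j)}*\rho_i^{*j},
\]
with derivatives in the sense of distributions on $\mathbb R$. On $(-\infty,T_0)$ the derivative of order $j$ in this sum is supported in $X_{i-1}$, and it is supported in $B$ if $j>p$. Therefore, whatever the value of $c_i$,
\[
X_i\subset\big(K_{i-1}+[0,2pa_i]\big)\cup\bigcup_{1\le j\le T_0/a_i}\big(B+[ja_i,ja_i+jh_i]\big).
\]
Let $K_i$ be the closed $\tau_i$-neighborhood of the set on the right. We have $|K_i|<\ep$ if we choose first $a_i$, and then $h_i$ and $\tau_i$, small enough. At last we choose $c_i$ so that (\ref{ind}) holds.

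The function $R$ is of class $C^n$, we have $M\ge R\ge0$, and $\gamma=0$ because $a_i\to0$. The set $\bigcup K_i$ has measure at most $\ep$. Let $T\in(0,T_0)$ lie outside it. If $\tau_{i+1}<s\le\tau_i$, then $T-s\notin X_i$ and $Q_i(T-s,s)=0$. On $[0,T_0]^2$ the series (\ref{Q}) gives $|Q-Q_i|\le C\|R-R_i\|_{C^1}$, with $C$ independent of $i$. Hence
\[
|Q(T-s,s)|\le Ce^{-1/\tau_{i+1}^2}\le Ce^{-1/s^2}.
\]
With a larger $C$, the bound $Ce^{-1/s^2}$ holds for all $s\in(0,T)$. Since $s^{-2}+\la s\ge\la^{2/3}$, we get $I(T,\la)=O(e^{-\la^{2/3}})$ and $T\in\N$. This proves item~1.

\subsection{A perfect set}

\emph{Step 1: a family of kernels for which $Q$ is explicit.} Put
\[
N=2n+1,\quad K=6N+2,\quad\eta=\frac1{8K},\quad t_1=K+\frac12,\quad W=(t_1,t_1+\eta).
\]
Let $R_0\in C^n$ be equal to $1$ on $[0,1]$, to $1+(t-1)^{n+1}/(n+1)!$ on $[1,1+\eta]$, and to $0$ on $[1+2\eta,\infty)$. Given $\rho,v\in C^N(\mathbb R)$ which vanish outside $W$, we set
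\[
R=R_0+\beta+\rho,\qquad\beta(t)=v^{(n+1)}(t+1).
\]
Then $R\in C^n$, $m=1$ and $1+Q(t,s)=e^s\sum_{k\ge0}s^k(\one*L^{*k})(t)/k!$.

We expand the powers of $L=R_0'+\beta'+\rho'$ and take $t\in W$. The function $(R_0')^{*k}$ has integral $(-1)^k$ and is supported in $[k,k+2k\eta]$. So $(\one*(R_0')^{*k})(t)$ equals $(-1)^k$ for $k\le K$ and $0$ for $k>K$. Next, $(\one*\rho')(t)=\rho(t)$, $(\one*\beta')(t)=0$ and, by Taylor's formula,
\[
(\one*R_0'*\beta')(t)=\int_0^\eta\frac{\tau^n}{n!}\,v^{(n+1)}(t-\tau)\,d\tau=v(t).
\]
All the other products are supported to the right of $W$. Consequently
\begin{equation}\label{explicit}
Q(t,s)=se^s\big(\rho(t)+sv(t)-y(s)\big)\quad(t\in W),\qquad y(s)=\sum_{k>K}\frac{(-1)^ks^{k-1}}{k!}.
\end{equation}

For $T\in W$ define
\begin{gather*}
Y_T(t)=\rho(t)+(T-t)v(t)-y(T-t),\\
G_T(\la)=\int_{t_1}^TY_T(t)e^{-\la(T-t)}dt,\qquad[T]=\sup_{\la\ge1}e^{\la^{2/3}}|G_T(\la)| .
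\end{gather*}
By (\ref{explicit}), $I(T,\la)=-G_T'(\la-1)+O(e^{-\la(T-t_1)})$. Since $G_T''$ is bounded on $[0,\infty)$, we have
$|G_T'(\la)|\le h^{-1}\big(|G_T(\la)|+|G_T(\la+h)|\big)+Ch$ for $h>0$. With $h=\exp(-\la^{2/3}/2)$ we see that
\begin{equation}\label{bracket}
[T]<\infty\quad\Longrightarrow\quad T\in\N .
\end{equation}

\emph{Step 2: splitting a point.} Let $\rho,v\in C_c^\infty(W)$ and $C_0>0$. We call $T\in W$ \emph{good} if $[T]<C_0$ and both $Y_T$ and $v$ vanish near $T$. Let $\mathcal F$ be a finite set of good points and let $T\in\mathcal F$. We claim that there is an arbitrarily small change of $(\rho,v)$ in the $C^N$ norm, within $C_c^\infty(W)$, after which the points of $\mathcal F$ are still good and there is a further good point $T'>T$ as close to $T$ as we wish.

Let $\ell>0$ be so small that $[T-2\ell,T+2\ell]$ is contained in $W$, contains no other point of $\mathcal F$, and $Y_T=v=0$ on it. Let $0<\tau<\ell/4$ be small and put $T'=T+\tau$. The function
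\[
w_0(t)=\frac{y(T'-t)-y(T-t)}\tau
\]
satisfies $|w_0^{(i)}(t)|\le C(|t-T|+\tau)^{K-1-i}$ on $W$ for $i\le N$, and $Y_{T'}=Y_T+\tau(v-w_0)$.

We need a function which equals $w_0$ near $T$ and yet has a negligible effect on $[T']$. We obtain it as a finite difference of high order. Put $h=\tau^6$, $P=\lceil\tau^{-4}\rceil$ and
\[
\psi_0(t)=\zeta\Big(\frac{t-T}h\Big)w_0(t),\qquad
\psi(t)=\binom{2P}{P}^{-1}\sum_{|j|\le P}(-1)^j\binom{2P}{P+j}\psi_0(t-2jh).
\]
The translates have disjoint supports, and their coefficients have modulus at most $1$. So $\psi=w_0$ near $T$, $\psi$ is supported in $|t-T|\le\tau/4$, and $\|\psi\|_{C^N}\le C\tau^{K-1}h^{-N}=C\tau$. Moreover
\begin{equation}\label{invisible}
\Big|\int\psi(t)e^{-\la(T'-t)}dt\Big|\le Ce^{-\la^{2/3}},\qquad\la\ge1,
\end{equation}
with $C$ independent of $\tau$. Indeed, for $\la\ge\tau^{-4}$ the left side is at most $Ce^{-\la\tau/2}\le C\exp(-\la^{3/4}/2)$. For $\la\le\tau^{-4}$ we have $\la h\le\tau^2$, and the binomial formula bounds it by $C(2\sinh\la h)^{2P}\le Ce^{-P}\le Ce^{-\la}$.

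Now let
\[
w_1(t)=\zeta\Big(\frac{t-T}\ell\Big)w_0(t)-\psi(t),\qquad w_2(t)=\zeta\Big(\frac{4(t-T')}\tau\Big)w_0(t).
\]
We replace $v$ by $v+w_1-w_2$ and $\rho$ by $\rho-(T-t)w_1+(T'-t)w_2$. The change is supported in $[T-\ell,T+\ell]$, and its $C^N$ norm is $O(\ell)$. For every $T^*$ it adds $(T^*-T)w_1-(T^*-T')w_2$ to $Y_{T^*}$. The new $v$ vanishes near $T$ and near $T'$. We check the points one by one.
\begin{itemize}
\item The function $Y_T$ is unchanged for $t<T+\tau/2$, so $T$ remains good.
\item If $T^*\in\mathcal F\setminus\{T\}$, the change takes place at distance at least $|T^*-T|/2$ from $T^*$. So $[T^*]$ changes by $O(\ell)$, and $T^*$ remains good if $\ell$ is small. We fix such an $\ell$.
\item In terms of the old functions, the new $Y_{T'}$ is
\[
Y_T+\tau\Big[v-\Big(1-\zeta\Big(\frac{t-T}{\ell}\Big)\Big)w_0\Big]-\tau\psi .
\]
It vanishes near $T'$. The first term contributes $e^{-\la\tau}G_T(\la)$ to $G_{T'}(\la)$. The second contributes $O(\tau e^{-\la\ell/2})$, since it vanishes for $|t-T|\le\ell/2$. The third is estimated by (\ref{invisible}). Hence $[T']\le[T]+C_\ell\,\tau$, and $T'$ is good if $\tau$ is small.
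\end{itemize}
The claim is proved.

\emph{Step 3: passage to the limit.} We start from the midpoint $T$ of $W$, with $v=0$ and with $\rho(t)=y(T-t)$ near $T$. Then $[T]<\infty$, and $T$ is good for $C_0=[T]+1$. We apply Step~2 repeatedly, in such an order that every point obtained is split infinitely often. At the $i$-th step we require that the change be less than $2^{-i}$ in $C^N$ and that $\tau<2^{-i}\eta/4$. The pairs $(\rho,v)$ converge in $C^N$, and the closure of the set of the points obtained is a perfect compact subset of $W$. For fixed $\la$, $G_T(\la)$ depends continuously on $(T,\rho,v)$. So for the limit pair we have $[T]\le C_0$ on this perfect set. Item~2 follows from (\ref{bracket}).

\subsection{Prescribed times}

For smooth kernels we use the sufficient condition
\begin{equation}\label{cancel}
Q(t,T-t)=0\quad\text{for $t$ in a left neighborhood of $T$.}
\end{equation}
It gives $I(T,\la)=O(e^{-c\la})$, hence $T\in\N$ and $R(T)=0$. It depends only on the restriction of $R$ to $[0,T]$.

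Suppose that we add to $R$ a smooth function $\rho$ which vanishes on $[0,b]$, $b>0$. On $[0,2b]$ the products with two factors $\rho'$ vanish. So there the new functions (\ref{Q}) are
\begin{equation}\label{linear}
\tilde r_k=r_k+k\Lambda^{*(k-1)}*\rho,\qquad
\tilde Q(t,s)=Q(t,s)+se^{ms}\sum_{k\ge0}\frac{s^k}{k!}(L^{*k}*\rho)(t).
\end{equation}

\begin{lem}\label{correct}
Let $R\in C^\infty([0,\infty))$ and $0<h<T/3$. There is a smooth function $\rho=\rho[R,T,h]$, supported in $[T-h,T+h]$, such that $R+\rho$ satisfies {\rm(\ref{cancel})} at $T$. For every $n\ge1$ it has the following properties.
\begin{enumerate}
\item For fixed $T$ and $h$, the map $R\mapsto\rho$ is continuous in the norm of $C^n([0,2T])$.
\item If $q_1(T)=\dots=q_{n+1}(T)=0$, then $\|\rho\|_{C^n}=O(h)$ as $h\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Put
\[
Y(t)=e^{-m(T-t)}\sum_{k\ge1}\frac{(T-t)^{k-1}}{k!}r_k(t),\qquad
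(Hv)(t)=\sum_{k\ge1}\frac{(T-t)^k}{k!}(L^{*k}*v)(t).
\]
Convolution with $\Lambda$ is an operator on $C^n([0,2T])$ of norm at most $C\|R\|_{C^n}$. So $Y$ is smooth and depends continuously on $R$ in this space.

We let $H$ act on the functions $v\in C^n([0,2T])$ which vanish on $[0,T-h]$. For these, $(L^{*k}*v)^{(i)}=L^{*k}*v^{(i)}$. In the norm $\sum_{i\le n}\sup e^{-\sigma t}|v^{(i)}(t)|$ we therefore have $\|H\|\le1/2$ for a large $\sigma$ which does not depend on $h$. Also, $H$ depends continuously on $R$.

Let $\zeta_h(t)=\zeta((t-T)/h)$ and let $v$ be the solution of $v+Hv=-\zeta_hY$. It is smooth, because $n$ is arbitrary. Define $\rho=v$ for $t\le T$ and $\rho=\zeta_hv$ for $t\ge T$. By (\ref{linear}),
\[
\tilde Q(t,T-t)=(T-t)e^{m(T-t)}(1-\zeta_h(t))Y(t),\qquad 0\le t\le T .
\]
This proves (\ref{cancel}), and item~1 is clear from the construction.

Under the assumption of item~2, $Y$ has a zero of order at least $n+1$ at $T$. So $\zeta_hY$, and hence $v$, is $O(h)$ in $C^n$. Since $v$ vanishes on $[0,T-h]$, we get $|v^{(i)}|\le Ch^{n+1-i}$ on $[T-h,T+h]$ for $i\le n$. The estimate of $\rho$ follows.
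\end{proof}

We prove item~3 of Theorem~\ref{sharp}. If $\mathcal S$ is empty we take $R=e^{-t}$. Otherwise let $T_1<T_2<\cdots$ be its points, and put $T_0=0$, $t_0=\min\{1,T_1\}/2$. Let $R_0$ be a positive smooth function which equals $1-t$ on $[0,t_0]$. We construct smooth functions $R_j$, all equal to $1-t$ on $[0,t_0]$, such that the zeros of $R_j$ are $T_1,\dots,T_j$, they are simple, and (\ref{cancel}) holds at each of them.

Let $R_{j-1}$ be given. Write $T=T_j$ and fix $b$ with $\max\{T_{j-1},T/2,T-t_0\}<b<T$. Consider the smooth functions $\tilde R$ which coincide with $R_{j-1}$ on $[0,b]$ and whose only zero in $[b,\infty)$ is a simple zero at $T$. We have $m=1$ and $L=-1$ on $[0,t_0]$. So (\ref{qn}) and (\ref{linear}) give, for these functions,
\[
\tilde q_1(T)=0,\qquad\tilde q_2(T)=\kappa-2\int_b^T\tilde R(t)\,dt-2\tilde R'(T),
\]
where the real number $\kappa$ does not depend on $\tilde R$. The numbers $\int_b^T\tilde R$ and $\tilde R'(T)$ have opposite signs, and their moduli can be any two positive numbers. Hence we can choose $\tilde R$ so that $\tilde q_2(T)=0$.

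Put $R_j=\tilde R+\rho[\tilde R,T,h]$ with $h<T-b$. Then (\ref{cancel}) holds at $T$, and $R_j(T)=0$. By item~2 of Lemma~\ref{correct} with $n=1$, $R_j'$ has no zero in $[T-h,T+h]$ if $h$ is small. So $R_j$ has the required properties.

If $\mathcal S$ is finite, let $R$ be the last of these functions. If not, $T_j\to\infty$ and the sequence $R_j$ is eventually constant on every bounded interval, and we let $R$ be its limit. In both cases $\mathcal S\subset\N\subset\{R=0\}=\mathcal S$.

\subsection{Positive, decreasing and convex kernels}\label{s:convex}

If we replace $R(t)$ by $bR(bt)$, then $M(t)$ becomes $bM(bt)$ and $Q(t,s)$ becomes $Q(bt,bs)$. So, to prove item~4, it suffices to find $b>0$ and a smooth kernel which satisfies (\ref{cancel}) at the points of $b\mathcal S$ and
\begin{equation}\label{close1}
|M^{(i)}(t)-(-1)^ie^{-t}|\le\ep e^{-t},\qquad t\geq0,\quad 0\le i\le n .
\end{equation}

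Recall that $e_\la(t)=e^{-\la t}$, and note that $(\delta+e_1)*(\delta-e_2)=\delta$. For $v\in C_c^\infty(0,\infty)$ define $R$ by
\begin{equation}\label{factor}
\delta-R=(\delta-e_2)*(\delta-v).
\end{equation}
Then $M=e_1+w+e_1*w$, where $w=\sum_{k\ge1}v^{*k}$. The norm
\[
\|v\|_*=\sum_{i\le n}\big(\|e^tv^{(i)}\|_{L^1}+\|e^tv^{(i)}\|_{L^\infty}\big)
\]
is submultiplicative for the convolution of functions which vanish near $0$. If $\|v\|_*\le\ep/2$, then $\|w\|_*\le\ep$ and (\ref{close1}) holds.

First take $v_0(t)=e^{-2t}\phi(t-\ell)$, with $\phi$ as in Lemma~\ref{tauber} and with $\ell$ so large that $\|v_0\|_*\le\ep/4$. The corresponding function $R_0=e_2+v_0-e_2*v_0$ vanishes for $t\ge\ell+1$, because $\int\phi=1$. For $n\geq2$ this is the example announced after (\ref{HP}). Its functions $r_k=R_0*\Lambda^{*(k-1)}$ vanish for $t\ge k(\ell+1)$. Choose $b$ so that the points $T_1<\dots<T_p$ of $b\mathcal S$ exceed $(n+1)(\ell+1)$. Then $q_1,\dots,q_{n+1}$ vanish at all of them.

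Define successively $R_j=R_{j-1}+\rho[R_{j-1},T_j,h_j]$, where $h_j<1$ and the intervals $[T_j-h_j,T_j+h_j]$ are disjoint. Then $R_p$ satisfies (\ref{cancel}) at every $T_j$. The difference $R_p-R_0$ can be made as small as we wish in $C^n$ if we choose the $h_j$ in reverse order. Indeed, by item~2 of Lemma~\ref{correct} we can fix $h_p$ so that $\rho[R_0,T_p,h_p]$ is small. By item~1, $\rho[R_{p-1},T_p,h_p]$ is then small too, provided that $R_{p-1}-R_0$ is small enough. This is the same problem with $p-1$ points, and we conclude by induction.

Finally, let $\rho(t)=R_p(t)-R_0(t)+\kappa\,\phi(t-T_p-1)$, where $\kappa$ is chosen so that $\int e^t\rho(t)\,dt=0$. The function $R=R_0+\rho$ still satisfies (\ref{cancel}) at every $T_j$. It has the form (\ref{factor}) with
\[
v=v_0+\rho+e_1*\rho .
\]
Both $\rho$ and $e_1*\rho$ have compact support in $(0,T_p+2]$, and they are as small as we wish in $C^n$. So we can achieve $\|v\|_*\le\ep/2$. This ends the proof of Theorem~\ref{sharp}.

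\section*{Appendix}

Here we derive Lemmas~\ref{analytic} and~\ref{cost} from the published results on the memoryless equation.

\subsection*{The proof of Lemma~\ref{analytic}}

We use the interior estimate in \cite[Ch.~V]{DB}, which is also used in \cite{HP}. If $w$ is a smooth solution of the heat equation in the cylinder $\mathcal C=(t-r^2,t]\times\{x':|x'-x|<r\}$, then
\[
|\partial_x^\alpha w(t,x)|\le\frac{C^{|\alpha|+1}|\alpha|!}{r^{|\alpha|}\,|\mathcal C|}\int_{\mathcal C}|w| ,
\]
where $C$ depends only on $d$. In the situation of the lemma we have $w(0)=0$. So the extension of $w$ by zero for negative times is a distributional solution in $(-\infty,s)\times B$, hence a smooth one. We apply the estimate at the points of $(-\infty,s)\times B'$, with $r$ equal to a quarter of the radius of $B$. The bounds do not depend on $t$ or $s$. They pass to the limit as $t\uparrow s$, since $w(t)\to w(s)$ in $\mathcal D'(B)$.

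\subsection*{The proof of Lemma~\ref{cost}}

The following is proved in \cite{FZ}. In a bounded connected open set with $C^2$ boundary, the heat equation can be steered from $\eta\in L^2$ to zero in time $\tau$ by a control supported in a given nonempty open subset, whose $L^2$ norm is at most $e^{C(1+1/\tau)}\|\eta\|$. If $v$ is such a control, then $g(t)=-v(t-T+\tau)$, extended by zero for $t<T-\tau$, gives $w^g(T)=e^{\tau A}\eta$. This settles the distributed case.

In the boundary case it is enough, by the same translation, to find a bounded boundary control which steers $\eta$ to zero in time $\tau$, with the required estimate. We use the usual extension of the domain. Push a small piece of $\Gamma$ outwards, so as to obtain a connected $C^2$ domain $\tilde\Omega\supset\Omega$ such that $\partial\Omega\setminus\Gamma\subset\partial\tilde\Omega$ and $\tilde\Omega\setminus\overline\Omega$ contains a ball. On $(0,\tau/2)$ we apply no control. The state $e^{\tau A/2}\eta$, extended by zero, belongs to $H^1_0(\tilde\Omega)$ and has norm at most $C\tau^{-1/2}\|\eta\|$. We steer it to zero in $\tilde\Omega$ in time $\tau/2$, with a control supported in the ball. By the energy estimate, the trajectory is bounded in $H^1_0(\tilde\Omega)$ by $e^{C/\tau}\|\eta\|$. Its trace on $\Gamma$ is the control we need.

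\end{document}
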